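\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand\R{\mathbb{R}}
\newcommand\Z{\mathbb{Z}}
\newcommand\eps{\varepsilon}
\newcommand\Prob{\mathbb{P}}
\newcommand\E{\mathbb{E}}
\newcommand\ind{\mathbb{I}}
\newcommand\Fc{\mathcal{F}}
\newcommand\Lc{\mathcal{L}}
\newcommand\Pc{\mathcal{P}}
\newcommand\Sc{\mathcal{S}}
\newcommand\Bb{\mathbb{B}}
\newcommand\Db{\mathbb{D}}
\newcommand\weak{\rightsquigarrow}
\newcommand{\ip}[1]{\lfloor #1 \rfloor}
\DeclareMathOperator{\Cov}{Cov}
\allowdisplaybreaks[1]

\begin{document}

\title{A note on exact dependence rates for the sequential multivariate empirical process without mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The sequential $d$-dimensional empirical process is known to converge weakly under strong mixing with $\alpha_n=O(n^{-a})$, $a>1$. We replace mixing by ergodicity and a condition on the conditional law of a single future observation. For the corresponding Lipschitz coefficient $\theta_n\le 2d\alpha_n$, it suffices that $\sum_n(\log n)^{3/4}(\theta_n/n)^{1/2}<\infty$, whatever the dimension. This condition is exact: every monotone rate for which the series diverges admits a counterexample. We also give the exact condition for the Wasserstein coefficient, and a condition for the orthant coefficient which is exact for $d=1$.
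\end{abstract}

\section{Introduction}

Consider a strictly stationary sequence $(\bm U_i)_{i\in\Z}$ in $[0,1]^d$. Suppose that the law $\mu$ of $\bm U_0$ has uniform marginals, and write $C$ for its distribution function. The sequential and the ordinary empirical process are
\[
\Bb_n(s,\bm u)=\frac1{\sqrt n}\sum_{i=1}^{\ip{sn}}\{\ind(\bm U_i\le\bm u)-C(\bm u)\},\qquad \Db_n(\bm u)=\Bb_n(1,\bm u).
\]
We ask how much serial dependence is compatible with
\begin{equation}\label{eq:weak}
\Bb_n\weak\Bb_C\quad\text{in }(\ell^\infty([0,1]^{d+1}),\|\cdot\|_\infty).
\end{equation}
Here $\weak$ is weak convergence as in \cite{VW96}, and $\Bb_C$ is a centered Gaussian process with continuous paths and
\begin{equation}\label{eq:cov}
\Cov\{\Bb_C(s,\bm u),\Bb_C(t,\bm v)\}=(s\wedge t)\sum_{i\in\Z}\Cov\{\ind(\bm U_0\le\bm u),\ind(\bm U_i\le\bm v)\}.
\end{equation}

Let $\Fc_i=\sigma(\bm U_j:j\le i)$. The strong mixing coefficient $\alpha_n$ is the supremum of $|\Prob(A\cap B)-\Prob(A)\Prob(B)|$ over $A\in\Fc_0$ and $B\in\sigma(\bm U_j:j\ge n)$. For $\alpha_n=O(n^{-a})$ with $a>1$, \cite{Rio00} proved convergence of $\Db_n$, and \cite{Buc15} deduced \eqref{eq:weak} by means of an Ottaviani-type inequality. Recently, \cite{DKMW26} extended this passage from the ordinary to the sequential process to general function classes. For bounded classes they require $\sum_n\alpha_n<\infty$.

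Results for sequences that need not be mixing can be found, for instance, in \cite{DP07}, \cite{DFL09}, \cite{DT14} and \cite{DDT14}. For $d=1$, \cite{Pri02} uses Lipschitz test functions and the rate $n^{-a}$ with $a>2+2\sqrt2$. Also for $d=1$, \cite{Ded10} and \cite{DMR13} reach any $a>1$ for a $\beta$-type coefficient built from half-lines. All these conditions restrict the joint law of at least two future observations. Conditions on a single future observation are known to suffice in weaker topologies, such as that of $L^p$ with $p<\infty$; see \cite{Dede09} and \cite{Cun17}.

In this note we show that they also suffice for \eqref{eq:weak}, and we determine the rate that is needed. Let $\Lambda$ be the set of functions on $[0,1]^d$ with $|f(\bm u)-f(\bm v)|\le\sum_j|u_j-v_j|$. Let $\Delta_n=\Prob(\bm U_n\in\cdot\mid\Fc_0)-\mu$, write $\Delta_n(f)=\int f\,d\Delta_n$, and put
\[
\theta_n=\sup_{f\in\Lambda}\E|\Delta_n(f)|,\qquad
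\tau_n=\E\sup_{f\in\Lambda}|\Delta_n(f)|,\qquad
\gamma_n=\sup_{\bm u}\E|\Delta_n([\bm 0,\bm u])|.
\]
These are the one-point forms of coefficients from \cite{DD03}, \cite{DP05,DP07} and \cite{Rio00}. They are non-increasing in $n$, and $\theta_n\le\tau_n$. For $d=1$, we also have $\tau_n=\E\int_0^1|\Delta_n([0,u])|\,du\le\gamma_n$. The covariance inequality for bounded variables gives
\begin{equation}\label{eq:alpha}
\theta_n\le2d\,\alpha_n,\qquad\gamma_n\le2\alpha_n .
\end{equation}

The main tool is Lemma~\ref{lem:kol}, which bounds the Kolmogorov norm of $\Delta_n$ in terms of $\theta_n$ with a logarithmic loss that does not depend on $d$. Several ingredients are borrowed. The dyadic decomposition of the lags is in the spirit of \cite{MW00} and \cite{PU05}, and the martingale approximation is that of \cite{Han79}. Chaining with conditional variances goes back to \cite{Lev89}. Random signs on the cells of a partition appear in Chapter~7 of \cite{Rio00}, and our truncation of the resulting sums resembles proofs of Grothendieck's inequality \citep[see][]{Pis12}. The counterexample combines a regenerative construction, as in \cite{DMR94}, with the adaptive bisection known from online learning of thresholds \citep{Lit88,RST15}.

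\section{Main results}

For $\kappa>0$ and a non-negative sequence $c=(c_n)_{n\ge1}$, let
\[
\Sigma_\kappa(c)=\sum_{n\ge2}(\log n)^\kappa\sqrt{c_n/n}.
\]

\begin{theorem}\label{theo:weak}
Let $(\bm U_i)_{i\in\Z}$ be ergodic, and suppose that one of the following conditions holds:
\[
\text{\rm(a) }\Sigma_{3/4}(\theta)<\infty,\qquad
\text{\rm(b) }\Sigma_{1/2}(\tau)<\infty,\qquad
\text{\rm(c) }\Sigma_{d-1/2}(\gamma)<\infty.
\]
Then the series in \eqref{eq:cov} converges absolutely, and \eqref{eq:weak} holds.
\end{theorem}

\begin{theorem}\label{theo:sharp}
Let $d\ge1$ and let $c$ be positive and non-increasing.
\begin{itemize}
\item[\rm(a)] If $\Sigma_{3/4}(c)=\infty$, there is a strictly stationary, strongly mixing sequence of uniform random vectors on $[0,1]^d$ with $\theta_n\le c_n$ for all $n$, such that $\|\Db_n\|_\infty\to\infty$ in probability along a subsequence.
\item[\rm(b)] If $\Sigma_{1/2}(c)=\infty$, the same is true with $\max(\tau_n,\gamma_n)\le c_n$ for all $n$.
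\end{itemize}
In both cases the sequence can be chosen such that $\sum_n\gamma_n<\infty$.
\end{theorem}

Thus the rate $O\{n^{-1}(\log n)^{-b}\}$ guarantees \eqref{eq:weak} if and only if $b>7/2$ in the case of $\theta_n$, and if and only if $b>3$ in the case of $\tau_n$. For $\gamma_n$, any $b>2d+1$ suffices. This is exact for $d=1$; for $d\ge2$ we do not know the best power of the logarithm.

Strong mixing implies ergodicity, so by \eqref{eq:alpha} Theorem~\ref{theo:weak} contains the theorem of \cite{Buc15}. It extends that theorem to $\alpha_n=O\{n^{-1}(\log n)^{-b}\}$ with $b>7/2$, although no optimality is claimed in terms of $\alpha_n$.

The main gain is that no mixing is needed. For example, let $(\eps_i)$ be i.i.d.\ standard normal with distribution function $\Phi$, and let $(\omega_i)$ be any stationary ergodic sequence independent of $(\eps_i)$. Put $Y_i=\eps_i\cos\omega_i+\eps_{i-1}\sin\omega_i$ and $U_i=\Phi(Y_i)$. Then $\theta_n=\tau_n=\gamma_n=0$ for $n\ge2$. If $(\omega_i)$ is an irrational rotation of the circle, however, $\Cov(Y_0Y_1,Y_nY_{n+1})$ does not tend to zero, so $(U_i)$ is not even mixing in the sense of ergodic theory.

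We turn to the proof of Theorem~\ref{theo:weak}. The letter $K$ denotes constants that depend only on $d$, unless stated otherwise. Let $\nu_{i,m}$ be a regular conditional law of $\bm U_i$ given $\Fc_{i-m}$, and set
\begin{gather*}
X_{i,m}(\bm u)=\nu_{i,m}([\bm0,\bm u])-C(\bm u),\qquad X_i=X_{i,0},\qquad S_k=X_1+\dots+X_k,\\
\zeta_m=(\E\|X_{0,m}\|_\infty^2)^{1/2},\qquad R_j=\sum_{l\ge j}2^{l/2}\zeta_{2^l}.
\end{gather*}
By Jensen's inequality, $\zeta_m$ is non-increasing. Lemma~\ref{lem:kol}, applied with $\nu=\nu_{0,2^j}$ and $L=j\ge1$, gives
\[
\zeta_{2^j}\le K\min\bigl\{j^{1/4}\theta_{2^j}^{1/2},\ \tau_{2^j}^{1/2},\ j^{d-1}\gamma_{2^j}^{1/2}\bigr\}+K2^{-j}.
\]
For non-increasing $c$, the series $\Sigma_\kappa(c)$ converges if and only if $\sum_jj^\kappa(2^jc_{2^j})^{1/2}$ does. Hence each of (a), (b) and (c) implies
\begin{equation}\label{eq:proj}
\sum_{j\ge0}\sqrt{(j+1)2^j}\,\zeta_{2^j}<\infty.
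\end{equation}
Write $w_\delta(f)=\sup_{|\bm x-\bm y|_\infty\le\delta}|f(\bm x)-f(\bm y)|$. In view of Theorems~1.5.4 and~1.5.7 and Addendum~1.5.8 in \cite{VW96}, Theorem~\ref{theo:weak} follows from the next two lemmas.

\begin{lemma}[Convergence on finite grids]\label{lem:fidi}
Assume ergodicity and \eqref{eq:proj}. Then the series in \eqref{eq:cov} converges absolutely. For every finite $V\subset[0,1]^d$, the process $(\Bb_n(\cdot,\bm v))_{\bm v\in V}$ converges weakly, in the supremum norm, to a Brownian motion with covariance \eqref{eq:cov}.
\end{lemma}

\begin{proof}
Let $P_i=\E(\cdot\mid\Fc_i)-\E(\cdot\mid\Fc_{i-1})$. By orthogonality and stationarity, $\sum_{k\ge m}\|P_0X_k(\bm u)\|_2^2\le\zeta_m^2$. The Cauchy--Schwarz inequality on dyadic blocks then gives $\sum_{k\ge2^j}\|P_0X_k(\bm u)\|_2\le R_j$. Therefore $M_i(\bm u)=\sum_{k\ge0}P_iX_{i+k}(\bm u)$ defines stationary, ergodic, square integrable martingale differences. Since $\zeta_m\to0$, we have $X_i(\bm u)=\sum_{l\le i}P_lX_i(\bm u)$ in $L^2$. Inserting this expansion shows that the series in \eqref{eq:cov} converges absolutely, with sum $\E\{M_0(\bm u)M_0(\bm v)\}$.

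Let $m=2^j$. As $X_i-X_{i,m}=\sum_{l<m}P_{i-l}X_i$, the sums $\sum_{i=1}^k(X_i-X_{i,m})$ and $\sum_{i=1}^k\sum_{l<m}P_iX_{i+l}$ differ by at most $m^2$. Lemma~\ref{lem:max} and Doob's inequality yield
\[
\limsup_{n\to\infty}n^{-1/2}\Bigl\|\max_{k\le n}\Bigl|S_k(\bm u)-\sum_{i=1}^kM_i(\bm u)\Bigr|\Bigr\|_2\le KR_j .
\]
Since $R_j\to0$, the assertion follows from the functional central limit theorem for stationary ergodic martingale differences in $\R^V$.
\end{proof}

\begin{lemma}[Asymptotic equicontinuity]\label{lem:tight}
Assume ergodicity and \eqref{eq:proj}. Then, for every $\eps>0$,
\[
\lim_{\delta\searrow0}\limsup_{n\to\infty}\Prob\{w_\delta(\Bb_n)>\eps\}=0.
\]
\end{lemma}

\begin{proof}
In this proof, $K$ may also depend on $R_0$. Note that $\zeta_k\le Kk^{-1/2}$.

We start with a crude bound for $W_m=\|n^{-1}\sum_{i=1}^nX_{i,m}\|_\infty$. Conditioning on $\Fc_{-m}$ gives $|\E\{X_{0,m}(\bm u)X_{k,m}(\bm u)\}|\le\zeta_{m+k}\le\zeta_k$. So, at each fixed $\bm u$, the average defining $W_m$ has second moment at most $Kn^{-1/2}$. By monotonicity of distribution functions, restriction to a grid of mesh $1/N$ yields $\E W_m\le d/N+K(N+1)^{d/2}n^{-1/4}$. With $\eta=1/(2d+4)$ and $N=\lceil n^\eta\rceil$, we obtain
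\begin{equation}\label{eq:crude}
\sup_{m\ge0}\E W_m\le Kn^{-\eta}.
\end{equation}

Next, let $h_r=2^{-2^r}$ and $V_r=(h_r\Z\cap[0,1])^d$, and let $\pi_r$ denote rounding down to $V_r$. Let $\mathcal A_r$ consist of the pairs $\bm v\le\bm w$ in $V_{r+1}$ with $|\bm v-\bm w|_\infty\le h_r$, so that $\log|\mathcal A_r|\le K2^r$. Put
\[
Z_r=\max_{k\le n}\max_{(\bm v,\bm w)\in\mathcal A_r}|S_k(\bm w)-S_k(\bm v)|,\qquad r_n=\min\{r:h_r\le1/n\}.
\]
Monotonicity gives $|S_k(\bm u)-S_k(\pi_{r_n}\bm u)|\le Z_{r_n-1}+d$, and $(\pi_r\bm u,\pi_{r+1}\bm u)\in\mathcal A_r$ for all $r$. If $|\bm u-\bm u'|_\infty\le h_q$, comparison with $\pi_q\bm u\wedge\pi_q\bm u'$ gives $|S_k(\pi_q\bm u)-S_k(\pi_q\bm u')|\le2Z_q$. Hence, for $q<r_n$ and $\delta\le h_q$,
\[
w_\delta(\Bb_n)\le\frac K{\sqrt n}\Bigl(1+\sum_{r=q}^{r_n-1}Z_r\Bigr)+\max_{\bm v\in V_q}w_\delta\{\Bb_n(\cdot,\bm v)\}.
\]
For fixed $q$, the last term is controlled by Lemma~\ref{lem:fidi}. It remains to show that $n^{-1/2}\sum_{q\le r<r_n}Z_r$ tends to zero in probability as $n\to\infty$ and then $q\to\infty$.

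Let $j_r=\ip{\eta2^r/8}$ and $m_r=2^{j_r}\le h_r^{-\eta/8}$. Define $Z_r'$ and $Z_r''$ like $Z_r$, with $X_i$ replaced by $X_{i,m_r}$ and by $X_i-X_{i,m_r}$, respectively. Then $Z_r\le Z_r'+Z_r''$. By Lemma~\ref{lem:max}, $n^{-1/2}\E Z_r'\le K2^{r/2}R_{j_r}$. This bound is summable in $r$, because
\[
\sum_{r\ge0}2^{r/2}R_{j_r}=\sum_{l\ge0}2^{l/2}\zeta_{2^l}\sum_{r:\,j_r\le l}2^{r/2}\le K\sum_{l\ge0}\sqrt{(l+1)2^l}\,\zeta_{2^l}<\infty .
\]

For $Z_r''$, let $\Omega_n$ be the event that $W_{m_r}\le n^{-\eta/2}$ for all $r<r_n$. By \eqref{eq:crude}, $\Prob(\Omega_n^c)\le Kr_nn^{-\eta/2}\to0$. Fix $r<r_n$ and $(\bm v,\bm w)\in\mathcal A_r$, and put $A=[\bm0,\bm w]\setminus[\bm0,\bm v]$. Along each residue class modulo $m_r$, the variables $\ind(\bm U_i\in A)-\nu_{i,m_r}(A)$ are martingale differences bounded by one. Since $h_r>1/n$, on $\Omega_n$ the sum of their conditional variances is at most
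\[
\sum_{i=1}^n\nu_{i,m_r}(A)\le n(dh_r+2n^{-\eta/2})\le(d+2)nh_r^{\eta/2}=:\sigma^2 .
\]
By the inequality of \cite{Fre75}, the probability that $\Omega_n$ occurs and some partial sum along this class exceeds $x$ in absolute value is at most $2\exp\{-x^2/(2\sigma^2+2x)\}$. Take $x=\sqrt n\,h_r^{\eta/5}\ge h_r^{-\eta/10}$, so that $m_rx\le\sqrt n\,h_r^{3\eta/40}$. Summation over all classes and pairs gives
\[
\Prob\bigl(\Omega_n,\ Z_r''>\sqrt n\,h_r^{3\eta/40}\bigr)\le2m_r\exp\bigl(K2^r-h_r^{-\eta/10}/K\bigr).
\]
The right-hand side and $h_r^{3\eta/40}$ do not depend on $n$ and are summable in $r$. The lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:sharp}]
Appending independent i.i.d.\ uniform coordinates does not change the three coefficients, so let $d=1$. Let $\kappa=3/4$ in case (a) and $\kappa=1/2$ in case (b). Since $c$ may be divided by a constant and $\tau_n\le\gamma_n$, it suffices to achieve $\theta_n\le Kc_n$ in case (a) and $\gamma_n\le Kc_n$ in case (b). We may assume that $c_n\to0$, replacing $c_n$ by $c_n\wedge n^{-1}$ otherwise.

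The idea is to perturb the uniform density by centered random multiples of narrow spikes. The spikes are placed by bisection, so that their fluctuations add up at one random point.

\medskip
\emph{Step 1: parameters.} Put $a_j=\{2^j(c_{2^j}-c_{2^{j+1}})\}^{1/2}$. Then
\begin{equation}\label{eq:tail}
\sum_{j:\,2^j>k}2^{-j}a_j^2\le c_k\qquad(k\ge1).
\end{equation}
Moreover, $(2^jc_{2^j})^{1/2}\le\sum_{i\ge j}2^{(j-i)/2}a_i$, whence $\sum_jj^\kappa a_j=\infty$. Let
\[
J_L=\{12L,\dots,13L-1\},\qquad A_L=L^\kappa\sum_{j\in J_L}a_j .
\]
The blocks $J_L$ with $L=m2^r$, $12\le m\le23$, $r\ge2$, cover all large integers. We can therefore fix $m$ such that $\sum_{L\in\Lc}A_L=\infty$ for $\Lc=\{m2^r:r\ge2\}$. The blocks $J_L$, $L\in\Lc$, are disjoint.

Divide the $a_j$ in each of these blocks by $\max(1,A_L)$, and then replace every $a_j<j^{-3}$ by zero. We keep the notation $a_j$ and $A_L$ for the modified numbers. Inequality \eqref{eq:tail} and the divergence of $\sum_LA_L$ persist, and now $A_L\le1$ and $a_j\in\{0\}\cup[j^{-3},1]$ for $j\in J_L$. Split $\Lc$ into consecutive finite groups $\Lc_1,\Lc_2,\dots$ with $\Gamma_q=\sum_{L\in\Lc_q}A_L\ge q$.

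For $L\in\Lc_q$, $1\le t\le L$ and $j\in J_L$, define
\begin{gather*}
p_L=2^{-6L},\qquad\delta_{t,j}=2^{11L-t-j}a_j,\\
v_{L,t}=n_q4^tL^{2\kappa-2}2^{-22L},\qquad N_{L,t}=\lceil v_{L,t}/p_L\rceil .
\end{gather*}
Here $(n_q)$ is an increasing sequence of integers so large that all $v_{L,t}\ge1$. Thus $v_{L,t}\le N_{L,t}p_L\le2v_{L,t}$. As $L\ge48$, every nonzero $\delta_{t,j}$ lies in $[2^{1-4L},2^{-L}]$.

\medskip
\emph{Step 2: the sequence.} A \emph{cycle of type $q$} is a time interval made up of the \emph{stages} $(L,t)$, $L\in\Lc_q$, $1\le t\le L$, in lexicographic order. Stage $(L,t)$ consists of $N_{L,t}$ \emph{slots}. Each of these has $2^{13L}$ time points, whose positions are numbered from zero. The length $\ell_q$ of the cycle is at most $3n_q\sum_{L\in\Lc_q}2^{-L}$, so that $\sum_q\ell_q/n_q<1$.

Cut $\Z$ into cycles by a stationary renewal process in which a cycle is of type $q$ with probability $1/n_q$, and otherwise consists of a single point. The mean cycle length lies in $[1,2]$. In particular, a given time occupies a given place in a cycle of type $q$ with probability at most $1/n_q$. Let $\Sc$ be the $\sigma$-field generated by the locations and types of the cycles.

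Given $\Sc$, draw the following variables independently. Each cycle receives a uniform point $x\in[1/4,3/4]$. Each slot of a stage $(L,t)$ receives a centered variable $\xi$, equal to $1-p_L$ with probability $p_L$ and to $-p_L$ otherwise. Let $W_{L,t}$ be the sum of the $\xi$ in the stage.

Stage $(L,t)$ is assigned an interval of length $3^{1-t}2^{-4L}$, with center $y$ and middle third $I$. The stage \emph{selects} the right third of its interval if $W_{L,t}\ge0$, and the left third otherwise. In the first stage of a cycle, $y=x$. In each later stage, $y$ is the center of the third selected just before. Since $|I|\ge2^{-6L}$ and consecutive values of $L$ double, each interval is contained in the previously selected third. Hence the center $z$ of the last selected third lies in all selected thirds of the cycle.

Given all these variables, let the $U_i$ be independent. Suppose that $i$ has a position in $[2^{j-1},2^j)$ within a slot of stage $(L,t)$, where $j\in J_L$ and $\delta=\delta_{t,j}\ne0$. Then $U_i$ has density $1+\xi g_{t,j}$, where
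\[
g_{t,j}=2\delta|I|^{-1}\ind_I-\ind_{[y-\delta,y+\delta]} .
\]
This is a density on $[0,1]$, because $\int g_{t,j}=0$ and $-1\le g_{t,j}\le1/p_L$. At all other times, $U_i$ is uniform. We have $\int_0^ug_{t,j}=G_{t,j}(u-y)$ for a deterministic odd function $G_{t,j}$, which is supported in $[-\delta,\delta]$, is bounded by $\delta$, and satisfies
\begin{equation}\label{eq:G}
G_{t,j}(u)=\delta-u\qquad\text{for }|I|/2\le u\le\delta .
\end{equation}

Each $\xi$ is centered and independent of the center $y$ of its stage. Therefore every $U_i$ is uniform given $\Sc$. The current cycle, with its observations and the current place in it, forms a stationary Markov chain. This chain regenerates after each cycle, and cycles of length one occur. It is thus an aperiodic positive Harris chain, and so it is strongly mixing \citep[Section~3]{Bra05}. The same holds for $(U_i)$.

\medskip
\emph{Step 3: the coefficients.} Let $k\ge1$ and let $f$ be bounded and measurable. Enlarge $\Fc_0$ by $\Sc$, by all points $x$, and by the $\xi$ of the slots starting at or before time $0$. The conditional expectation of $f(U_k)-\mu(f)$ then vanishes unless the times $0$ and $k$ lie in the same slot. In that case the position of $k$ is at least $k$, and the conditional expectation is zero or $\xi\int fg_{t,j}$. Since $\E|\xi|\le2p_L$, Jensen's inequality yields
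\begin{align}
\E|\Delta_k(f)|
&\le\sum_{q}\sum_{L\in\Lc_q}\sum_{t=1}^L\frac{2p_LN_{L,t}}{n_q}\sum_{j}2^{j-1}\,\E\Bigl|\int fg_{t,j}\Bigr|\nonumber\\
&\le2\sum_{L\in\Lc}L^{2\kappa-2}\sum_j2^{-j}a_j^2\,H_j(f),\label{eq:coef}
\end{align}
where $j$ runs over the elements of $J_L$ with $2^j>k$ and $a_j\neq0$, and
\[
H_j(f)=\sum_{t=1}^L\delta_{t,j}^{-2}\,\E\Bigl|\int fg_{t,j}\Bigr| .
\]

Each center $y$ has a density bounded by $2$, because $y-x$ is independent of $x$. Thus $\E|G_{t,j}(u-y)|\le4\delta_{t,j}^2$, and $H_j(\ind_{[0,u]})\le4L$. In case (b), \eqref{eq:coef} and \eqref{eq:tail} now give $\gamma_k\le8c_k$. In both cases,
\[
\sum_k\gamma_k\le8\sum_{L\in\Lc}L^{2\kappa-1}\sum_{j\in J_L}a_j^2\le8\sum_{L\in\Lc}A_L^2/L\le1,
\]
and consequently
\begin{equation}\label{eq:var}
\E S_n(u)^2\le n\Bigl(1+2\sum_k\gamma_k\Bigr)\le3n\qquad\text{for all }u.
\end{equation}

Now let $f\in\Lambda$, and extend $f'$ by zero outside $[0,1]$. Integration by parts gives $|\int fg_{t,j}|=|(f'*G_{t,j})(y)|$. Since $G_{t,j}$ is odd and $\int|g_{t,j}|\le4\delta_{t,j}$, its Fourier transform satisfies
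\[
\delta_{t,j}^{-2}|\widehat G_{t,j}(\omega)|\le4\min\{\delta_{t,j}|\omega|,\ (\delta_{t,j}|\omega|)^{-1}\}.
\]
As $\delta_{t+1,j}=\delta_{t,j}/2$, the squares of these bounds have a sum over $t$ that is bounded uniformly in $\omega$. By the Cauchy--Schwarz inequality and Plancherel's theorem,
\[
H_j(f)^2\le2L\sum_{t=1}^L\delta_{t,j}^{-4}\int_\R|f'*G_{t,j}|^2\le KL\int_0^1|f'|^2\le KL .
\]
In case (a), \eqref{eq:coef} and \eqref{eq:tail} therefore give $\theta_k\le Kc_k$.

\medskip
\emph{Step 4: divergence.} Consider a cycle of type $q$. Given $x$ and the $\xi$, let $D$ be the conditional mean of the sum of $\ind(U_i\le z)-z$ over the cycle. In each stage, $z$ lies in the selected third, and $|z-y|\le2^{-4L}\le\delta_{t,j}/2$ whenever $\delta_{t,j}\neq0$. By \eqref{eq:G}, $W_{L,t}G_{t,j}(z-y)\ge|W_{L,t}|\delta_{t,j}/2$. Hence
\[
D\ge\frac12\sum_{L\in\Lc_q}\sum_{t=1}^L|W_{L,t}|\sum_{j\in J_L}2^{j-1}\delta_{t,j}
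=\frac{\sqrt{n_q}}4\sum_{L\in\Lc_q}\sum_{t=1}^L\frac{A_L}L\,\frac{|W_{L,t}|}{\sqrt{v_{L,t}}} .
\]
The $W_{L,t}$ are independent centered binomial variables. Their variances $\sigma^2$ lie in $[v_{L,t}/2,2v_{L,t}]$, and their fourth moments are at most $\sigma^2+3\sigma^4\le5\sigma^4$. By H\"older's inequality, $\E|W_{L,t}|\ge\sigma/\sqrt5\ge\sqrt{v_{L,t}}/4$. The last double sum thus has mean at least $\Gamma_q/4$ and variance at most $2\Gamma_q$. Chebyshev's inequality shows that $\Prob(D\ge q\sqrt{n_q}/20)\to1$ as $q\to\infty$.

Let $n=qn_q$, and let $E_q\in\Sc$ be the event that $\{1,\dots,n\}$ contains a complete cycle of type $q$. The $\ip{n/4}$ cycles after the one covering time $0$ are i.i.d. With probability tending to one, they end before time $n$ and include one of type $q$. So $\Prob(E_q)\to1$.

On $E_q$, take the first such cycle, with its variables $z$ and $D$. Its contribution to $S_n(z)$ has conditional mean $D$ and conditional variance at most $\ell_q\le n$. Let $S_n'(u)$ be the contribution of all other times to $S_n(u)$. Given $\Sc$, different cycles are independent and their contributions to $S_n(u)$ are centered, so $\E\{S_n'(u)^2\mid\Sc\}\le\E\{S_n(u)^2\mid\Sc\}$. Also, given $\Sc$, the point $z$ is independent of $S_n'$, and its law depends only on $q$. Integrating with respect to this law and using \eqref{eq:var}, we get $\E\{S_n'(z)^2\ind_{E_q}\}\le3n$. Altogether, $\|\Db_{qn_q}\|_\infty\ge\sqrt q/20-O_\Prob(1)$.
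\end{proof}

\section{Auxiliary lemmas}

The first lemma uses the notation introduced for the proof of Theorem~\ref{theo:weak}.

\begin{lemma}[A maximal inequality]\label{lem:max}
For every finite, non-empty $V\subset[0,1]^d$ and all $j\ge0$, $n\ge1$,
\[
\Bigl\|\max_{k\le n}\max_{\bm v\in V}\Bigl|\sum_{i=1}^kX_{i,2^j}(\bm v)\Bigr|\Bigr\|_2\le K\sqrt{n\log(e|V|)}\,R_j .
\]
\end{lemma}

\begin{proof}
For $p\ge2$, martingale differences $Y_i$ in $\R^V$ satisfy $\E|\sum_iY_i|_p^2\le(p-1)\sum_i\E|Y_i|_p^2$; see Section~2 of \cite{Pin94}. Taking $p=2+\log|V|$ and using Doob's inequality, we obtain
\[
\E\max_k\Bigl|\sum_{i\le k}Y_i\Bigr|_\infty^2\le K\log(e|V|)\sum_i\E|Y_i|_\infty^2 .
\]
For $m=2^l$, let $Y_i$ be the restriction of $X_{i,m}-X_{i,2m}$ to $V$. It is $\Fc_{i-m}$-measurable and centered given $\Fc_{i-2m}$, and $\E|Y_i|_\infty^2\le4\zeta_m^2$. The last display thus applies along each residue class modulo $m$. The square roots of the sizes of these classes in $\{1,\dots,n\}$ sum to at most $\sqrt{mn}$. Hence
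\[
\Bigl\|\max_{k\le n}\Bigl|\sum_{i=1}^kY_i\Bigr|_\infty\Bigr\|_2\le K\sqrt{n\log(e|V|)}\,2^{l/2}\zeta_{2^l}.
\]
We may assume $R_j<\infty$, so that $\zeta_m\to0$. Summing over $l\ge j$ gives the result.
\end{proof}

From now on, $\nu$ is a random probability measure on $[0,1]^d$ and $\Delta=\nu-\mu$. Define $\theta$, $\tau$ and $\gamma$ as in the introduction, with $\Delta$ in place of $\Delta_n$. For $l\ge0$, let $T_l=(2^{-l}\Z\cap[0,1])^d$. For $\bm a\in T_l$ and $R\subset T_l$, put
\[
e_{l,\bm a}(\bm u)=\prod_{j=1}^d(1-2^l|u_j-a_j|)_+,\qquad e_{l,R}=\sum_{\bm a\in R}e_{l,\bm a}.
\]
The support of $e_{l,\bm a}$ is $Q_{l,\bm a}=\{\bm u\in[0,1]^d:|\bm u-\bm a|_\infty\le2^{-l}\}$, and $e_{l,T_l}=1$. A continuous function $f$ that is affine in each variable on each cube of the grid $T_l$ equals $\sum_{\bm a}f(\bm a)e_{l,\bm a}$. Its partial derivatives inside a cube are convex combinations of its slopes along the edges of that cube.

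\begin{lemma}[One test function for all scales]\label{lem:test}
Let $L\ge1$, and let $\Pc_l$ be a non-random partition of $T_l$ for $0\le l\le L$. Then
\[
\E\max_{0\le l\le L}\max_{R\in\Pc_l}2^{-l}|\Delta(e_{l,R})|\le K\sqrt L\,\theta .
\]
\end{lemma}

\begin{proof}
Let $\sigma_{l,R}$, $R\in\Pc_l$, $0\le l\le L$, be independent symmetric signs on a separate probability space, with probability $\Prob'$ and expectation $\E'$. Put $\lambda=(32\,d\,3^dL)^{1/2}$ and $f_{-1}=0$. Recursively, let $E_{l,\bm a}$ be the event that the slopes of $f_{l-1}$ along all edges of $T_l$ in $Q_{l,\bm a}$ are at most $\lambda$ in absolute value, and set
\[
w_{l,\bm a}=\frac{\ind(E_{l,\bm a})}{\Prob'(E_{l,\bm a})},\qquad
f_l=f_{l-1}+2^{-l}\sum_{R\in\Pc_l}\sigma_{l,R}\sum_{\bm a\in R}w_{l,\bm a}e_{l,\bm a}.
\]

We show by induction that $\Prob'(E_{l,\bm a})\ge1/2$. If this holds at all levels $k<l$, then $w_{k,\bm a}\le2$, and so $f_k-f_{k-1}\in4\Lambda$. The weights $w_{k,\bm a}$ depend only on the signs of levels below $k$. The slope of $f_{l-1}$ along a fixed edge is therefore a sum of at most $L$ martingale differences bounded by $4$. As $Q_{l,\bm a}$ contains at most $d\,3^d$ edges, Chebyshev's inequality gives $\Prob'(E_{l,\bm a}^c)\le16\,d\,3^dL/\lambda^2=1/2$.

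Let $\bm u$ be an interior point of a cube of $T_L$, and let $l$ be the largest level at which $w_{l,\bm a}e_{l,\bm a}(\bm u)\ne0$ for some $\bm a$. Such a level exists, since $w_{0,\bm a}=1$. Then $f_L=f_l$ near $\bm u$, and the partial derivatives of $f_{l-1}$ at $\bm u$ are bounded by $\lambda$. It follows that $f_L\in(\lambda+4)\Lambda$ for every choice of signs.

Finally, $\E'w_{l,\bm a}=1$ and the independence of the signs give $\E'(\sigma_{l,R}f_L)=2^{-l}e_{l,R}$. Thus $2^{-l}|\Delta(e_{l,R})|\le\E'|\Delta(f_L)|$ for all $l$ and $R$ simultaneously. By Fubini's theorem, $\E\E'|\Delta(f_L)|\le(\lambda+4)\theta$.
\end{proof}

\begin{lemma}[Bounds for the Kolmogorov norm]\label{lem:kol}
Let $\|\Delta\|=\sup_{\bm u}|\Delta([\bm0,\bm u])|$. For every integer $L\ge1$,
\[
\E\|\Delta\|^2\le K\min\bigl\{\sqrt L\,\theta,\ \tau,\ L^{2d-2}\gamma\bigr\}+K4^{-L}.
\]
\end{lemma}

\begin{proof}
Call a product of intervals a box. The measure $\Delta$ has total mass zero, and the complement of $[\bm0,\bm u]$ is a disjoint union of at most $d$ boxes. Hence $\|\Delta\|\le d\sup_B\{-\Delta(B)\}$, where $B$ ranges over all boxes. We shall bound $-\Delta(B)$ uniformly in $B=I_1\times\dots\times I_d$, using repeatedly that $-\Delta(f)\le\mu(f)$ for $f\ge0$.

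Let $\phi_l$ be the sum of those $e_{l,\bm a}$ for which $Q_{l,\bm a}\subset B$, and let $\phi_{-1}=0$. Then $0\le\phi_l\le\ind_B$ and $\phi_l(\bm u)=\prod_j\psi_{l,j}(u_j)$, where $\psi_{l,j}$ is the analogous univariate function for $I_j$. It equals one at all points of $I_j$ at distance more than $2^{1-l}$ from the endpoints. As $\mu$ has uniform marginals,
\begin{equation}\label{eq:smooth}
-\Delta(B)\le-\Delta(\phi_N)+4d\,2^{-N}\qquad(N\ge0).
\end{equation}
For the first two bounds, we exhibit a random variable $Y\ge0$ such that
\begin{equation}\label{eq:Y}
\|\Delta\|\le K(2^NY+2^{-N})\qquad\text{for all }0\le N\le L .
\end{equation}
This implies $\|\Delta\|^2\le K(Y+4^{-L})$. Indeed, use $\|\Delta\|\le1$ if $Y>1$, and otherwise take the largest $N\le L$ with $4^NY\le1$.

\medskip
\emph{The bound in terms of $\tau$.} Since $\phi_N\in2^N\Lambda$, \eqref{eq:smooth} gives \eqref{eq:Y} with $Y=\sup_{f\in\Lambda}|\Delta(f)|$, whose expectation is $\tau$.

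\medskip
\emph{The bound in terms of $\theta$.} First, $\phi_{l-1}\le\phi_l$. To see this, let $\bm a\in T_l$ with $\phi_{l-1}(\bm a)>0$. Then $|\bm a-\bm a'|_\infty\le2^{-l}$ for some $\bm a'\in T_{l-1}$ with $Q_{l-1,\bm a'}\subset B$. Thus $Q_{l,\bm a}\subset B$ and $\phi_l(\bm a)=1$.

Call a subset of $T_l$ \emph{flat} if it is a product of grid intervals, one of which is a singleton. Split the level-$l$ grid points of each $I_j$ into at most ten singletons, namely the points within $2^{2-l}$ of an endpoint, and a possibly empty central interval on which $\psi_{l-1,j}=\psi_{l,j}=1$. The function $\phi_l-\phi_{l-1}$ is constant on each product of such pieces, and it vanishes on the product of the central intervals. It is therefore a combination, with coefficients in $[0,1]$, of at most $11^d$ functions $e_{l,R}$ with $R$ flat.

Next, we decompose flat sets. Fix $j$ and a slice $H=\{\bm a\in T_l:a_j=t\}$, and note that $\mu(e_{l,H})\le2^{-l}$. For each $i\ne j$, give the value $s$ of the $i$th coordinate the weight $\mu(e_{l,\{\bm a\in H:a_i=s\}})$. Let the whole one-dimensional grid be the only cell of generation $0$. To pass to the next generation, keep all singletons, and split every other cell into a weighted median, the points to its left and the points to its right.

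A cell of generation $q$ that is not a singleton has weight at most $2^{-l-q}$. In each generation, at most two cells meet both a given grid interval and its complement, and these are not singletons. Hence, for any $M\ge0$, a grid interval is the disjoint union of at most six cells from each generation $q\le M$ and a remainder of weight at most $2^{1-l-M}$.

For a vector $\bm q=(q_i)_{i\ne j}$ of non-negative integers, put $|\bm q|=\max_iq_i$; for $d=1$, $\bm q$ is the empty vector and $|\bm q|=0$. Let $\Pc_l^{j,\bm q}$ be the partition of $T_l$ that divides each slice in direction $j$ into the products of its cells of generations $q_i$. It depends only on $\mu$. Define
\[
Y_{j,\bm q}=\max_{l\le L}\max_{R\in\Pc_l^{j,\bm q}}2^{-l}|\Delta(e_{l,R})|,\qquad Y=\sum_{j=1}^d\sum_{\bm q}2^{-|\bm q|/4}Y_{j,\bm q}.
\]
By Lemma~\ref{lem:test}, $\E Y\le K\sqrt L\,\theta$.

A flat set $R$ in a slice of direction $j$ is the disjoint union of at most $6^{d-1}$ members of each $\Pc_l^{j,\bm q}$ with $|\bm q|\le M$, and of a set $R'$ with $\mu(e_{l,R'})\le2d\,2^{-l-M}$. Consequently,
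\[
-\Delta(e_{l,R})\le K\bigl(2^{l+M/4}Y+2^{-l-M}\bigr)\qquad(l\le L,\ M\ge0).
\]
For $N\le L$, choose $M=2(N-l)$ at level $l$. Then
\[
-\Delta(\phi_N)=-\sum_{l=0}^N\Delta(\phi_l-\phi_{l-1})\le K\sum_{l=0}^N\bigl(2^{(N+l)/2}Y+2^{l-2N}\bigr)\le K(2^NY+2^{-N}).
\]
Together with \eqref{eq:smooth}, this proves \eqref{eq:Y}.

\medskip
\emph{The bound in terms of $\gamma$.} Let $A\subset(0,1]^{d-1}$ be a product of dyadic intervals of the form $(k2^{-l},(k+1)2^{-l}]$; for $d=1$ the factor $A$ is omitted. Put $G_A(y)=\Delta(A\times[0,y])$ and $m_A=\mu(A\times\cdot)$. The measure $m_A$ has no atoms, and $\E|G_A(y)|\le2^{d-1}\gamma$ by inclusion and exclusion.

Suppose that $\Delta(A\times I_d)=-\eps<0$, so that $m_A(I_d)\ge\eps$. Let $I'$ and $I''$ be an initial and a final segment of $I_d$, each of $m_A$-measure $\eps/4$. For $y'\in I'$ and $y''\in I''$, we have $\Delta(A\times(y',y''])\le-\eps/2$, and thus $|G_A(y')|+|G_A(y'')|\ge\eps/2$. Integration over $I'\times I''$ with respect to $m_A\otimes m_A$ gives
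\[
\eps^2\le8\int|G_A|\,dm_A .
\]
For $\bm l\in\{0,\dots,L\}^{d-1}$, let $Y_{\bm l}$ be the sum of $\int|G_A|\,dm_A$ over all $A$ with side lengths $2^{-l_1},\dots,2^{-l_{d-1}}$. These sets are disjoint, so $\E Y_{\bm l}\le2^{d-1}\gamma$.

The box $B$ is the disjoint union of at most $2^{d-1}$ sets $A\times I_d$ for each $\bm l$, and of a set of $\mu$-measure at most $2d\,2^{-L}$. Therefore $\|\Delta\|\le K\sum_{\bm l}Y_{\bm l}^{1/2}+K2^{-L}$. There are $(L+1)^{d-1}$ terms in this sum, and Minkowski's inequality finishes the proof.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Bradley(2005)]{Bra05} Bradley, R.~C. (2005). Basic properties of strong mixing conditions. A survey and some open questions. \emph{Probab. Surv.} 2, 107--144.

\bibitem[B\"ucher(2015)]{Buc15} B\"ucher, A. (2015). A note on weak convergence of the sequential multivariate empirical process under strong mixing. \emph{J. Theoret. Probab.} 28, 1028--1037. arXiv:1304.5113.

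\bibitem[Cuny(2017)]{Cun17} Cuny, C. (2017). Invariance principles under the Maxwell--Woodroofe condition in Banach spaces. \emph{Ann. Probab.} 45, 1578--1611.

\bibitem[Dede(2009)]{Dede09} Dede, S. (2009). An empirical central limit theorem in $L^1$ for stationary sequences. \emph{Stochastic Process. Appl.} 119, 3494--3515.

\bibitem[Dedecker(2010)]{Ded10} Dedecker, J. (2010). An empirical central limit theorem for intermittent maps. \emph{Probab. Theory Related Fields} 148, 177--195.

\bibitem[Dedecker and Doukhan(2003)]{DD03} Dedecker, J. and P.~Doukhan (2003). A new covariance inequality and applications. \emph{Stochastic Process. Appl.} 106, 63--80.

\bibitem[Dedecker et~al.(2026)]{DKMW26} Dedecker, J., M.~Kroll, F.~Merlev\`ede and M.~Wendler (2026). The empirical process of strongly mixing data. arXiv:2612.26461.

\bibitem[Dedecker et~al.(2013)]{DMR13} Dedecker, J., F.~Merlev\`ede and E.~Rio (2013). Strong approximation results for the empirical process of stationary sequences. \emph{Ann. Probab.} 41, 3658--3696.

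\bibitem[Dedecker and Prieur(2005)]{DP05} Dedecker, J. and C.~Prieur (2005). New dependence coefficients. Examples and applications to statistics. \emph{Probab. Theory Related Fields} 132, 203--236.

\bibitem[Dedecker and Prieur(2007)]{DP07} Dedecker, J. and C.~Prieur (2007). An empirical central limit theorem for dependent sequences. \emph{Stochastic Process. Appl.} 117, 121--142.

\bibitem[Dehling et~al.(2014)]{DDT14} Dehling, H., O.~Durieu and M.~Tusche (2014). A sequential empirical CLT for multiple mixing processes with application to $\mathcal B$-geometrically ergodic Markov chains. \emph{Electron. J. Probab.} 19, no.~87.

\bibitem[Doukhan et~al.(2009)]{DFL09} Doukhan, P., J.-D.~Fermanian and G.~Lang (2009). An empirical central limit theorem with applications to copulas under weak dependence. \emph{Stat. Inference Stoch. Process.} 12, 65--87.

\bibitem[Doukhan et~al.(1994)]{DMR94} Doukhan, P., P.~Massart and E.~Rio (1994). The functional central limit theorem for strongly mixing processes. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 30, 63--82.

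\bibitem[Durieu and Tusche(2014)]{DT14} Durieu, O. and M.~Tusche (2014). An empirical process central limit theorem for multidimensional dependent data. \emph{J. Theoret. Probab.} 27, 249--277.

\bibitem[Freedman(1975)]{Fre75} Freedman, D.~A. (1975). On tail probabilities for martingales. \emph{Ann. Probab.} 3, 100--118.

\bibitem[Hannan(1979)]{Han79} Hannan, E.~J. (1979). The central limit theorem for time series regression. \emph{Stochastic Process. Appl.} 9, 281--289.

\bibitem[Levental(1989)]{Lev89} Levental, S. (1989). A uniform CLT for uniformly bounded families of martingale differences. \emph{J. Theoret. Probab.} 2, 271--287.

\bibitem[Littlestone(1988)]{Lit88} Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. \emph{Mach. Learn.} 2, 285--318.

\bibitem[Maxwell and Woodroofe(2000)]{MW00} Maxwell, M. and M.~Woodroofe (2000). Central limit theorems for additive functionals of Markov chains. \emph{Ann. Probab.} 28, 713--724.

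\bibitem[Peligrad and Utev(2005)]{PU05} Peligrad, M. and S.~Utev (2005). A new maximal inequality and invariance principle for stationary sequences. \emph{Ann. Probab.} 33, 798--815.

\bibitem[Pinelis(1994)]{Pin94} Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22, 1679--1706.

\bibitem[Pisier(2012)]{Pis12} Pisier, G. (2012). Grothendieck's theorem, past and present. \emph{Bull. Amer. Math. Soc.} 49, 237--323.

\bibitem[Prieur(2002)]{Pri02} Prieur, C. (2002). An empirical functional central limit theorem for weakly dependent sequences. \emph{Probab. Math. Statist.} 22, 259--287.

\bibitem[Rakhlin et~al.(2015)]{RST15} Rakhlin, A., K.~Sridharan and A.~Tewari (2015). Sequential complexities and uniform martingale laws of large numbers. \emph{Probab. Theory Related Fields} 161, 111--153.

\bibitem[Rio(2000)]{Rio00} Rio, E. (2000). \emph{Th\'eorie asymptotique des processus al\'eatoires faiblement d\'ependants}. Berlin: Springer.

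\bibitem[van~der Vaart and Wellner(1996)]{VW96} van~der Vaart, A.~W. and J.~A.~Wellner (1996). \emph{Weak Convergence and Empirical Processes}. New York: Springer.

\end{thebibliography}
\end{document}
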